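# Event-Based Backpropagation can climb the Loss in Deep Networks of Noisy Spiking Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** EventProp returns the exact gradient of a spiking network, but this gradient only describes how existing spikes move. We determine what it computes in feed-forward networks of leaky integrate-and-fire populations with independent Ornstein–Uhlenbeck background currents. We take the limit of large populations, followed by the limit of slowly varying signals. The loss then becomes that of a smooth rate network, while the rescaled exact gradient converges to backpropagation with one additional time derivative per spiking layer. We draw consequences for learning weak input weights around a resting state that is uniform within each layer. With two spiking layers, exact gradient descent on a tracking task is repelled from the solution in every direction. For losses that pool the output over time, exponential discounting is the only temporal weighting that aligns the exact gradient at rest with the rate gradient for all inputs and depths. Finally, changing the message sent at each spike recovers the rate gradient in the same limit, for arbitrary weights and depth. The proofs rest on a packing argument showing that any positive noise level makes the exact sensitivity of a neuron decay exponentially in the mean.

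## 1 Introduction

Does following the exact gradient of a large spiking network reduce its loss? Wunderlich and Pehle [1] showed that this gradient can be computed by an event-based backward pass, EventProp. They also pointed out two difficulties: it diverges when a membrane potential grazes the threshold, and it takes no account of spikes that appear or disappear. In a large network, an update of fixed size creates and removes many spikes. Exactness alone therefore does not answer the question.

Experiments show that the answer depends on the loss. Nowotny, Turner and Knight [2] found that one natural loss fails on a speech task, that a second learns slowly, and that the second works well once it is weighted by a decaying exponential. They left open whether such loss shaping can be made principled and how it carries over to deeper networks.

We answer these questions for feed-forward networks of large, noisy populations that carry slowly varying signals.

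### Moving Spikes and Changing Rates

If all spikes of a stationary population are advanced by the same amount, its rate does not change. A displacement of spikes changes the rate only through its time derivative.

The reset can undo this derivative, because it passes the displacement of one spike on to the next. In a noise-free, regularly firing neuron, the sensitivity of the $k$th spike time to the input current grows linearly with $k$, and the exact gradient does capture the change in rate. We prove that Ornstein–Uhlenbeck noise of any positive strength stops this accumulation (Theorem 1). The result holds in the mean, so it includes the rare, nearly grazing spikes with very large gradients.

### One Time Derivative per Layer

It follows that, in the limit described above, each spiking layer differentiates the backpropagated error (Theorem 2). A derivative shifts the phase of a sinusoid by a quarter period, and two derivatives reverse its sign. For weak signals around a uniform resting state, two layers thus turn descent into ascent (Theorem 3). In the same setting, decaying exponentials are singled out because the backward derivative multiplies them by a positive number (Theorem 4). Removing the derivative from the backward pass gives an event-based algorithm with the correct limit at every depth (Theorem 5).

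### Previous Work

Spike-time gradients go back to SpikeProp [3] and were extended to stochastic networks in [4]. That pathwise derivatives of discontinuous systems can be biased is classical [5]. For spiking networks, [6] discusses the inability of timing-based rules to change spike counts. The authors of [2] trace the failure they observe to the sign of the transmitted error near the onset and end of the stimulus. Fragmented loss landscapes are documented in [7], and [8] avoids disruptive spike creation by changing the neuron model. We are not aware of an earlier limit theorem that identifies the bias at arbitrary depth.

The rate response of the noisy neuron used here was studied in [9]. Spike maps with gaps and the resulting reliability of spike times appear in [10, 11], and [12] contrasts infinitesimal and finite perturbations in networks. Our decay bound is in this tradition, but it controls a moment of order greater than one, uniformly over bounded inputs.

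Modified backward passes are proposed in [6, 13]. In particular, [13] replaces the derivative of the synaptic kernel to avoid reversed gradients. Training through the rate curve of a spiking neuron is used in [14]. Theorem 5 combines these two ideas and proves that the combination has the correct limit.

## 2 Results

We describe the network, state the results and defer all proofs to Section 4.

### 2.1 Population Network Model

We use the neuron of [1], with membrane time constant and threshold equal to $1$ and synaptic time constant $\tau>0$. Its current is the sum of a *drive* $u$ and a background current $\xi$ (Table 1).

| Free Dynamics | Transition Condition | Jump at Transition |
|---|---|---|
| $\dot V=-V+I,\quad I=u+\xi$ | $V^-=1$ | $V^+=0$ |
| $\tau\,d\xi=-\xi\,dt+\sigma\sqrt{2\tau}\,dB$ | | |

*Table 1: The neuron model. $B$ is a Brownian motion, $\sigma>0$, $\xi$ is stationary and $V(0)$ is uniform on $[0,1)$. All background currents and initial potentials are independent.*

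The network has $L$ spiking layers, each with a fixed number of populations of $n$ neurons. The input $x$ is a smooth vector-valued function on $[0,1]$, presented over a trial of duration $1/\varepsilon$. We call $s=\varepsilon t$ the slow time.

Let $\nu_\ell$ be the vector of population spike trains $\frac1n\sum\delta_{t_k}$ in layer $\ell$, and let $\alpha(t)=\tau^{-1}e^{-t/\tau}1_{t\ge0}$. The drives of the populations are
$$u_\ell=b_\ell+W_\ell r_{\ell-1},\qquad r_0(t)=x(\varepsilon t),\qquad r_\ell=\alpha*\nu_\ell .$$
Thus all synapses between two populations share one weight, an entry of $W_\ell/(n\tau)$. Non-firing readout neurons obey $\dot y=-y+u_{L+1}$ with $y(0)=0$. As in [2], the loss has the form
$$\mathcal L=F\Big(\varepsilon\int_0^{1/\varepsilon}l(y(t),\varepsilon t)\,dt\Big).$$
Here $F$ and $l$ are smooth, $l$ may be vector-valued, and $l(\cdot,s)=0$ for $s$ outside a compact subset of $(0,1)$.

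EventProp computes $\nabla_{W_\ell}\mathcal L$ for the realized noise. We write $X_{n,\varepsilon}\Rightarrow X$ if, for each $\varepsilon$, $X_{n,\varepsilon}$ converges in probability to a constant as $n\to\infty$, and these constants tend to $X$ as $\varepsilon\to0$.

### 2.2 Decay of the Exact Sensitivity

Consider one neuron with spike times $t_k$ and slopes $v_k=\dot V(t_k^-)=I(t_k)-1$. By the jump condition of [1], the derivative of $V(t)$ with respect to an earlier potential $V(t')$ is
$$J(t,t')=e^{-(t-t')}\prod_{t'<t_k\le t}\Big(1+\frac1{v_k}\Big).$$
The leak contracts, while each spike expands by an unbounded factor. The leak always prevails.

**Theorem 1.** *(a) For every $M>0$ there are $p>1$ and $C,\gamma>0$, depending only on $M,\sigma,\tau$, with the following property. For every deterministic, piecewise continuous drive with $|u|\le M$, almost surely all slopes are positive, and*
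$$\|J(t,t')\|_{L^p}\le Ce^{-\gamma(t-t')}\qquad(0\le t'\le t).$$

*(b) For a constant drive $u\in\mathbb R$, the limits*
$$f(u)=\lim_{\Lambda\to\infty}\mathbb E\sum_{\Lambda<t_k\le\Lambda+1}1,\qquad m(u)=\lim_{\Lambda\to\infty}\mathbb E\sum_{\Lambda<t_k\le\Lambda+1}\Big(-\frac{\partial t_k}{\partial u}\Big)$$
*exist and are smooth, positive functions. Moreover, $f$ is nondecreasing and $f(u)\ge u-1$.*

The function $f$ is the firing rate. We call $m$ the *mobility* of the spike train.

### 2.3 The Limit of Event-Based Backpropagation

The rate network associated with our model is
$$\bar r_0=x,\qquad \bar u_\ell=b_\ell+W_\ell\bar r_{\ell-1},\qquad \bar r_\ell=f(\bar u_\ell),\qquad \bar y=\bar u_{L+1}.$$
Its loss is $\mathcal L_0=F(\int_0^1l(\bar y(s),s)\,ds)$ and its output error is $e_{L+1}(s)=\partial_yl(\bar y(s),s)^\top\nabla F$. Table 2 defines two ways of propagating this error.

| | Backward Recursion | Value of $\int_0^1e_\ell\,\bar r_{\ell-1}^\top\,ds$ |
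|---|---|---|
| Backpropagation | $e_\ell=f'(\bar u_\ell)\odot W_{\ell+1}^\top e_{\ell+1}$ | $\nabla_{W_\ell}\mathcal L_0$ |
| Limit of EventProp | $e_\ell=-m(\bar u_\ell)\odot W_{\ell+1}^\top\,\partial_se_{\ell+1}$ | $G_\ell$ |

*Table 2: Both recursions start from $e_{L+1}$. The symbol $\odot$ denotes the componentwise product.*

**Theorem 2.** *For every depth and all weights, inputs and losses as in Section 2.1, the loss is almost surely differentiable at the given weights, and*
$$\mathcal L\Rightarrow\mathcal L_0,\qquad \varepsilon^{-(L+1-\ell)}\,\nabla_{W_\ell}\mathcal L\Rightarrow G_\ell\qquad(1\le\ell\le L+1).$$
*Suppose that some of the $W_\ell$ are trained by EventProp for a fixed number of steps, with learning rates $\eta\,\varepsilon^{-(L+1-\ell)}$ and fresh noise in each step. Then the iterates and their losses converge in the same sense to those of $W_\ell\leftarrow W_\ell-\eta G_\ell$.*

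Finite differences of the spiking loss therefore approach those of $\mathcal L_0$, but its gradient follows a different rule. For example, if the input is constant, then $G_\ell=0$ for all $\ell\le L$, because the integrand in Table 2 is the derivative of a compactly supported function.

### 2.4 Consequences for Learning

In this section we train the input weights $W_1$ and keep the other weights fixed. We assume a *uniform resting state*:

**(R)** At $W_1=0$, all populations of spiking layer $\ell$ have the same drive $c_\ell$ in the rate network, and the matrix $P=f'(c_1)\cdots f'(c_L)\,W_{L+1}\cdots W_2$ is injective.

The weights may have either sign. By Theorem 1(b), the biases can be chosen to satisfy (R) whenever $W_{L+1}\cdots W_2$ is injective. We set $\mu=\prod_{\ell=1}^L m(c_\ell)/f'(c_\ell)>0$. Throughout, $\omega\ge0$ is a smooth, nonzero temporal weighting with compact support in $(0,1)$.

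#### 2.4.1 Tracking a Teacher

Let $y^*$ be the output of the rate network with input weights $W^*$. The *tracking loss* has $F=\mathrm{id}$ and $l=\frac12\omega(s)|y-y^*(s)|^2$. We say that *weak teachers repel* if there are $c,\delta>0$ such that
$$\langle G_1,W_1-W^*\rangle\le-c\,|W_1-W^*|^2\qquad\text{whenever }|W_1|,|W^*|\le\delta .$$
They *attract* if this holds with $-G_1$ in place of $G_1$.

**Theorem 3.** *Assume (R). Let the input channels be linearly independent functions, and let $\omega=1$ on their supports. For small $W_1$ and $W^*$, the tracking loss $\mathcal L_0$ lies between two positive multiples of $|W_1-W^*|^2$. Furthermore:*

1. *If $L\equiv2\pmod4$, weak teachers repel.*
2. *If $L\equiv0\pmod4$, weak teachers attract.*
3. *If $L$ is odd, the derivative of $G_1$ with respect to $W_1$ at $W_1=W^*=0$ is antisymmetric.*

With two spiking layers, every step of the limiting algorithm therefore multiplies the squared distance to the solution by at least $1+2c\eta$. This holds for every $\eta>0$ until the weights leave the ball of radius $\delta$. With an odd number of layers, the linearized flow conserves the distance to the solution.

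#### 2.4.2 Loss Shaping

The *pooled loss* has $l=\omega(s)y$ and an arbitrary smooth $F$. It includes the cross-entropies of weighted voltage sums studied in [2], cut off smoothly at both ends of the trial.

**Theorem 4.** *Assume (R).*

*(a) Consider a pooled loss at $W_1=0$, with $P^\top\nabla F\ne0$ and $\omega>0$ on an open interval $S$. Call $\omega$ aligned if $\langle G_1,\nabla_{W_1}\mathcal L_0\rangle>0$ for every input compactly supported in $S$ with $\nabla_{W_1}\mathcal L_0\neq0$. Then $\omega$ is aligned if and only if*
$$(-1)^L\omega^{(L)}=c\,\omega\quad\text{on }S\text{ for some }c>0 .$$
*For $L=1$, the aligned weightings are exactly those proportional to $e^{-\beta s}$ on $S$ with $\beta>0$. These are aligned at every depth, with $G_1=\mu\beta^L\,\nabla_{W_1}\mathcal L_0$.*

*(b) Consider the tracking loss with one nonzero input channel. For $L=1$, weak teachers attract whenever $\omega'<0$ on the support of the input. For $L=2$ and every $\omega$, there is an input for which weak teachers repel.*

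### 2.5 Restoring the Gradient

At a spike, EventProp sends the difference $\lambda_V-\lambda_I$ of each target neuron's adjoint variables back to the firing neuron. This difference equals $-\tau\dot\lambda_I$, which is where the time derivative enters. Put $\Gamma=f'/m$.

**Algorithm 1.** Run EventProp with two changes.

1. In the forward pass, also store the drive $u(t_k)$ of the firing neuron at each spike.
2. In the backward pass, replace the message $\lambda_V-\lambda_I$ at that spike by $\tau\,\Gamma(u(t_k))\,\lambda_I$.

**Theorem 5.** *In the setting of Theorem 2, the output $\hat G_\ell$ of Algorithm 1 satisfies $\hat G_\ell\Rightarrow\nabla_{W_\ell}\mathcal L_0$ for every $\ell$.*

Neither (R) nor weak signals are needed here. The algorithm has the same communication events as EventProp and stores one more number per spike. It requires a table of $\Gamma$ and access to the drive separately from the background current.

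## 3 Discussion

There is no conflict between these results and the exactness of EventProp. The loss of a finite network consists of smooth pieces separated by jumps. EventProp returns the slope of the current piece, whereas a step of fixed size also collects the jumps. Theorem 3 shows that the two effects can oppose each other systematically, even after the noise has been averaged out.

Theorem 4 agrees qualitatively with [2], where a constant weighting gave almost no gradient in the hidden layer and the exponential was the best of four weightings tried. Those experiments lie outside our limit, so the theorem does not by itself explain them.

Our networks are feed-forward, each neuron has its own noise, synapses are of size $1/n$, and $n\to\infty$ is taken before $\varepsilon\to0$. We give no rates of convergence. Our constant $\gamma$ is very small for a strongly driven neuron with weak noise, so the limit may then require very slow signals. The results do not cover noise-free latency codes such as those trained in [1]. Recurrent networks, and networks that generate their own fluctuations, remain open.

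## 4 Methods

In Sections 4.1–4.4 the drive is deterministic and piecewise continuous, with $|u|\le M$. Positive constants $C,c,\gamma$ may change from line to line. We use the Cameron–Martin formula and Gaussian concentration [15]. We also use the Landau–Kolmogorov inequality on a fixed compact interval,
$$\|g\|_{C^j}\le C_j\|g\|_{C^0}^{1/2}\|g\|_{C^{2j}}^{1/2}.\tag{1}$$

### 4.1 Spike Times and their Derivatives

We take $V$ right-continuous, so $V<1$. A trajectory on a bounded interval is *regular* if all slopes are positive and no spike falls on an endpoint or on a discontinuity of $u$. Near a regular trajectory, the implicit function theorem makes the spike times continuously differentiable, as in [1]. A perturbation $h$ of the current advances the $k$th spike, to first order, by
$$a_k[h]=\frac1{v_k}\int_{[0,t_k)}J(t_k^-,t')\,h(dt').$$
We allow $h$ to be a signed measure, since shifting a presynaptic spike produces an atom. Functions are identified with densities.

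At the $k$th spike, the product in $J$ increases by $1/v_k$ times its previous value. Telescoping gives, for $t'\le t+1$,
$$\sum_{\max(t,t')<t_k\le t+1}\frac{J(t_k^-,t')}{v_k}\le e\,J(t+1,t').\tag{2}$$

**Lemma 1.** *Let $V,V'$ be trajectories with currents $I,I'$, and let $D=V-V'$.*

1. *If $|I-I'|\le1$, the property $|D|<1$ persists in time.*
2. *If $I=I'$, the property $0<|D|<1$ persists in time.*
3. *If $I=I'$ and $e^{-(t-t')}|D(t')|<1$ with $t\ge t'$, then $|D(t)|<1$.*

*Proof.* Between spikes, $\dot D=-D+I-I'$, which preserves both properties under the stated conditions. Simultaneous spikes require $D^-=0$ and give $D^+=0$. If only $V$ fires, then $D^->0$ and $D^+=D^--1$. This maps $(0,1)$ to $(-1,0)$ and reduces $|D|$ when $D^-\ge1$. A spike of $V'$ is symmetric. This proves the first two claims. It also shows that, for $I=I'$, $|D|$ decays at least at rate $1$ until it is below $1$. ∎

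**Monotonicity.** With $\Phi(t)=\int_0^te^{t'}(I(t')-1)\,dt'$, we have
$$e^t(V(t)-1)=\Phi(t)-(1-V(0))-\sum_{t_j\le t}e^{t_j}.\tag{3}$$
Hence $t_k$ is the first time at which $\Phi$ reaches $1-V(0)+\sum_{j<k}e^{t_j}$. By induction, raising the current delays no spike. If it raises $\Phi(t)$ and leaves the number of spikes up to $t$ unchanged, then it strictly raises $V(t)$.

**Spike counts.** We have $|V(t)|\le1+\int_0^te^{-(t-t')}|I(t')|\,dt'$, so $\mathbb E|V(t)|\le C$. The integral of $|I|$ between consecutive spikes is at least $1$. The number $N$ of spikes in an interval of length $T$ therefore satisfies
$$N\le1+\int|I|,\qquad \mathbb E\,e^{\lambda N}\le e^{C_\lambda(1+T)}\quad\text{for all }\lambda>0.\tag{4}$$
The second bound is Gaussian concentration: $\int|\xi|$ is $\sqrt T$-Lipschitz on $L^2$, and the covariance operator of $\xi$ has norm at most $2\sigma^2\tau$.

### 4.2 Quiet Blocks of the Background Current

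For $g\in H^1[0,T]$, put
$$\langle g,\xi\rangle=\frac{g(0)\xi(0)}{\sigma^2}+\frac1{2\sigma^2\tau}\int_0^T(\tau\dot g+g)(\tau\,d\xi+\xi\,dt).$$
The Cameron–Martin formula states that the law of $\xi+g$ has density
$$R(g)=\exp\big(\langle g,\xi\rangle-\tfrac12\langle g,g\rangle\big)$$
with respect to that of $\xi$. The variable $\langle g,\xi\rangle$ is centered Gaussian with variance $\langle g,g\rangle$, and its covariance with $\xi(t)$ is $g(t)$. For smooth $g$, integration by parts defines it path by path and gives
$$|\langle g,\xi\rangle|\le C(1+T)\|g\|_{C^2}\sup|\xi|.\tag{5}$$

Fix a smooth $\psi$ with compact support in $(0,2)$, with $0\le\psi\le1$ and $\int_0^2e^{-(2-t)}\psi(t)\,dt=3/4$. For consecutive *blocks* of length $2$, let $\psi_j$ be the translate of $\psi$ to block $j$, and write
$$\xi=\xi^\perp+\sum_jZ_j\psi_j,\qquad Z_j=\langle\psi_j,\xi\rangle/\langle\psi,\psi\rangle .$$
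The $Z_j$ are independent, identically distributed centered Gaussians, and they are independent of $\xi^\perp$.

Call a block *quiet* if $\xi^\perp\le-M$ throughout it. No neuron fires in a quiet block with $|Z_j|\le1/2$, because $I\le1/2$ there.

**Lemma 2.** *Let $Q$ be the number of quiet blocks among $K$ consecutive blocks. For each $\theta\in(0,1)$ there is $\gamma>0$ with $\mathbb E\,\theta^Q\le e^{-\gamma K}$.*

*Proof.* Whether a block is quiet depends only on $\xi$ in that block. The path $-(M+1)e^{(2-t)/\tau}$ on $[0,2]$ has $Z=0$, so by (5) all nearby paths are quiet. Since $\xi$ has full support in $C[0,2]$, a block is quiet with positive probability.

On $L^2(\mathcal N(0,\sigma^2))$, define
$$\mathcal K\phi(z)=\mathbb E\big[\theta^{1_{\rm quiet}}\phi(\xi(2))\mid\xi(0)=z\big].$$
Its kernel is dominated by that of the Ornstein–Uhlenbeck transition operator $\mathcal T$, which is Hilbert–Schmidt. So $\mathcal K$ is compact and attains its norm at a unit vector $\phi\ge0$. In $\|\mathcal K\phi\|\le\|\mathcal T\phi\|\le1$, the second inequality is strict unless $\phi=1$, and in that case the first is strict. Thus $\|\mathcal K\|<1$. By the Markov property, $\mathbb E\,\theta^Q\le\|\mathcal K\|^K$. ∎

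### 4.3 Derivation of the Decay Bound

We first show that a higher moment of $J$ grows at most exponentially, and then that its mean decays.

**Small slopes.** Let $U$ solve $\dot U=-U+I$ without reset. We claim that the density of $(U,\dot U)$ on $[\frac12,\frac32]\times[-2,2]$ is bounded by $C$ in each of the following cases:

1. after an elapsed time of at least $1$, from any starting state;
2. after any positive elapsed time, starting from $U=0$ and any value of $\xi$;
3. after any elapsed time, starting from the initial law in Table 1.

The map $(U,\xi)\mapsto(U,\dot U)$ has unit Jacobian. Given the starting state, $(U,\xi)$ after time $t$ is Gaussian, with covariance determinant at least $c\min(t,1)^4$. This settles all times bounded away from $0$.

For small $t$ in case 2, choose $c_t=O(t)$ so that $U-c_t\xi$ does not depend on the starting value of $\xi$. This variable has mean $O(t)$ and variance $O(t^3)$, but it is at least $1/4$ on the given rectangle. The density there is at most $Ct^{-2}e^{-c/t^3}$. For $t\le1$ in case 3, $\xi(t)$ has a bounded density, and $U(t)$ has conditional density at most $e$ given $\xi$. This proves the claim.

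In these cases, for every unit time interval and $0<\zeta\le1$,
$$\mathbb P\big(U=1\text{ and }|\dot U|\le\zeta\text{ at some time in the interval}\big)\le C\zeta^2.\tag{6}$$
Indeed, almost surely $U\neq1$ at the discontinuities of $u$. On the event in (6), every sufficiently fine grid of mesh $1/K$ therefore contains a point with $|U-1|\le2\zeta/K$ and $|\dot U|\le2\zeta$. A union bound and Fatou's lemma give (6).

Apply this from time $0$ and, by the strong Markov property, from each spike. Almost surely all slopes are positive, and no spike occurs at any given time. So the trajectory on a given interval is almost surely regular.

**Growth of a higher moment.** Fix $t'\le t$, put $t_0=\max(t'-1,0)$ and $T=t-t_0$, and number the spikes after $t_0$ as $t_1,t_2,\dots$. Define
$$Y_k=e^{-(t_k-t_{k-1})}(1+1/v_k)^{7/4},$$
omitting the second factor if $t_k\le t'$ and setting $Y_k=0$ if the spike does not exist.

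Since $7/4<2$, summing (6) over unit intervals shows that the conditional mean of $Y_k$, given the past up to $t_{k-1}$, is at most $C$. Here we use case 2 for $k\ge2$, and case 1 or 3 for $k=1$.

If $(t_0,t]$ contains $N=k$ spikes, then $J(t,t')^{7/4}\le e^TY_1\cdots Y_k$. Hölder's inequality and (4), with $\lambda$ large, give
$$\mathbb E\,J(t,t')^{3/2}\le\sum_{k\ge0}(e^TC^k)^{6/7}\,\mathbb P(N=k)^{1/7}\le Ce^{C(t-t')}.\tag{7}$$

**Distribution of the membrane potential.** Let block $j$ be $[t'+2j-2,\,t'+2j]$.

For $t'\ge2$, use the blocks $j\ge0$ and condition on $V(0)$, $\xi^\perp$ and $Z_1,Z_2,\dots$. This fixes the current after $t'$ and makes $V(t')$ a function of $Z_0$. On $z\le Z_0<z+1$, with $z\in\mathbb Z$, this function has three properties.

- By Lemma 1, its values lie in an interval $E_z\subset(-\infty,1]$ of length at most $1$.
- Its derivative is $\int J(t',\cdot)\psi_0\ge3/4$ on an open set of full measure.
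- By (3), it takes each value at most once for each spike count in block $0$. By (4), it therefore takes each value at most $C(1+|z|)X$ times, where $X=1+\int_{\text{block }0}|\xi^\perp|$.

Since $Z_0$ is Gaussian, a change of variables bounds the conditional density of $V(t')$ by
$$X\sum_zc_z1_{E_z},\qquad\text{where }\sum_zc_z\le C\text{ and }\mathbb EX^2\le C.\tag{8}$$
The $c_z$ are deterministic. Neither $X$ nor the $E_z$ depend on $Z_1,Z_2,\dots$.

For $t'<2$, use the blocks $j\ge1$ and condition on $\xi$. By Lemma 1, the map $V(0)\mapsto V(t')$ is injective and its range has diameter at most $1$. Its derivative is at least $e^{-2}$. So (8) holds again, with one interval and $X=1$.

We record one consequence. A spike in $(t',t'+\delta]$ requires $\int|I|\ge1$ or $V(t')\ge1-\int|I|$, with both integrals taken over that interval. By (8), this has probability $O(\delta)$. Applying Fatou's lemma to fine partitions gives
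$$\text{the mean spike train }\ \mathbb E\sum_k\delta_{t_k}\ \text{ has density at most }C.\tag{9}$$

**Packing.** Call a block contained in $[t',t]$ *active* if it is quiet and $1/4\le|Z_j|\le1/2$. Let $A$ be the number of active blocks. Fix the background current on $[t',t]$ except for the signs of the $Z_j$ in these blocks. All $2^A$ sign patterns are equally likely.

Let $E\subset(-\infty,1)$ be an open interval of length at most $1$. Start the neuron at $V(t')=v\in E$, and consider the map
$$(v,\ \text{sign pattern})\longmapsto V(t).$$
Changing signs changes the current by at most $1$. By Lemma 1, the range of the map therefore has diameter at most $1$.

The map is also injective. For equal sign patterns, this is Lemma 1. For different patterns, consider the last block in which they differ. The two trajectories enter it with $|D|<1$, and neither fires in it. They leave it with
$$|D|\ge2|Z_j|\cdot\tfrac34-e^{-2}\ge\tfrac38-e^{-2}>0 .$$
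Their currents agree afterwards, so they never meet, again by Lemma 1.

The $2^A$ images of $E$ are thus disjoint subsets of an interval of length $1$. Write $J(t,t';v)$ for the derivative at regular starting points, and set it to $0$ elsewhere. A change of variables gives
$$\sum_{\text{sign patterns}}\ \int_EJ(t,t';v)\,dv\le1 .$$
Averaging over the signs and using (8), we obtain
$$\mathbb E\,J(t,t')\le C\,\mathbb E[X2^{-A}]\le C\,(\mathbb E\,4^{-A})^{1/2}.$$
Given $\xi^\perp$, the quiet blocks are active independently, each with the same positive probability. Hence $\mathbb E\,4^{-A}=\mathbb E\,\theta^Q$ for some $\theta<1$, and Lemma 2 yields
$$\mathbb E\,J(t,t')\le Ce^{-\gamma(t-t')}.\tag{10}$$

**Summary.** Hölder's inequality gives $\|J\|_p\le\|J\|_1^{1-\theta}\|J\|_{3/2}^{\theta}$ with $1/p=1-\theta/3$. For small $\theta>0$, the decay in (10) outweighs the growth in (7). This proves Theorem 1(a). ∎

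### 4.4 Restarting a Neuron

For a deterministic signed measure $h$ without atoms, define
$$\nu[u]=\mathbb E\sum_k\delta_{t_k},\qquad q[u,h]=\mathbb E\sum_ka_k[h]\,\delta_{t_k},\qquad\|h\|_*=\sup_t|h|\big((t,t+1]\big).$$
Neither mean measure has atoms. By (2), Theorem 1(a) and Minkowski's inequality,
$$\Big\|\sum_{t<t_k\le t+1}|a_k[h]|\Big\|_p\le C\int_{[0,t+1]}e^{-\gamma(t-t')}\,|h|(dt')\le C\|h\|_* .\tag{11}$$

Let $\nu^\rho$ and $q^\rho$ be the corresponding measures for a neuron started at time $\rho$ from the initial law in Table 1. This neuron sees $u$ and $h$ only after $\rho$.

**Lemma 3.** *For $\Lambda\ge1$, the total variations of $\nu-\nu^\rho$ and $q-q^\rho$ on $(\rho+\Lambda,\rho+\Lambda+1]$ are at most $Ce^{-\gamma\Lambda}$ and $Ce^{-\gamma\Lambda}\|h\|_*$, respectively.*

*Proof.* We couple the original and the restarted neuron. Give them the same background current until $\rho+\Lambda/4$. By Lemma 1 and $\mathbb E|V(\rho)|\le C$, they then satisfy $|D|<1$, except with probability $Ce^{-\Lambda/4}$.

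Fill the next interval of length $\Lambda/4$ with blocks. Give the neurons the same $\xi^\perp$, and choose their coefficients $Z_j,Z_j'$ block by block. Take $Z_j'=Z_j$ unless the block is quiet, $0<|D|<1$ at its start and $|Z_j|\le1/2$.

In that case, put $d=\frac43e^{-2}D$, so that $|d|<1/5$. The Gaussian law conditioned on $[-\frac12,\frac12]$ has a density bounded below. Two copies of it can therefore be coupled so that $Z_j'=Z_j+d$ with probability at least $c$. On this event the potentials agree at the end of the block, and they stay equal. Otherwise $|D|<1$ persists by Lemma 1.

Both neurons have the correct law. By Lemma 2, the laws of $(V,\xi)$ from time $\rho+\Lambda/2$ onwards differ by at most $Ce^{-\gamma\Lambda}$ in total variation.

By (11), discarding $h$ before $\rho+\Lambda/2$ changes $q$ and $q^\rho$ on the given window by at most $Ce^{-\gamma\Lambda}\|h\|_*$. Integrate what remains against a function bounded by $1$. For both neurons, the result is the mean of the same functional of the subsequent path, with $L^p$ norm at most $C\|h\|_*$. Hölder's inequality gives the claim for $q$. For $\nu$, use (4) in place of (11). ∎

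**Proof of Theorem 1(b).** Let $f_\Lambda$ and $m_\Lambda$ be the expectations in the statement, and note that $-\partial t_k/\partial u=a_k[1]$. Lemma 3 shows that they converge exponentially fast, uniformly for $|u|\le M$.

Spike times and slopes depend on $u$ and $\xi$ only through $I=u+\xi$. Replacing $u$ by $u+\theta$ therefore amounts to inserting the density $R(\theta)$ into the expectation. The $j$th derivative of $R(\theta)$ at $0$ is a Hermite polynomial in $\langle1,\xi\rangle$, of size $O(\Lambda^{j/2})$ in every $L^{p'}$ with $p'<\infty$. By (4) and (11), the $C^j$ norms of $f_\Lambda$ and $m_\Lambda$ on $[-M,M]$ are $O(\Lambda^{j/2})$. By (1), the increments $f_{\Lambda+1}-f_\Lambda$ and $m_{\Lambda+1}-m_\Lambda$ are summable in every $C^j$. So $f$ and $m$ are smooth.

With probability at least $1/2$, both $|V(\Lambda)|$ and $|\xi(\Lambda)|$ are at most some constant. From such a state, the solution without reset exceeds $1$ at time $\Lambda+1$ with probability at least $c$, which forces a spike. With probability at least $c/2$ we also have $|I|\le C$ in between. That spike then has $a_k[1]\ge(1-e^{-1})/C$. So $f$ and $m$ are positive.

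Monotonicity of $f$ follows from (3). Integrating the membrane equation over $[0,T]$ gives $N\ge\int_0^TI-T-1$, and hence $f(u)\ge u-1$. ∎

### 4.5 Large Populations

Given the earlier layers, the neurons of a population are independent and identically distributed, with a bounded, piecewise continuous drive. By Section 4.3, almost surely all trajectories are regular and no two spikes coincide. The loss is then differentiable, and EventProp returns its gradient [1, 2].

**Directional derivatives.** Perturb $W_\ell$ in a direction $\Delta$. Let $h_j$ be the resulting perturbation of $u_j$, and let $q_j$ be the vector of measures $\frac1n\sum a_k[h_j]\delta_{t_k}$, one for each population. With $\kappa(t)=e^{-t}1_{t\ge0}$, the chain rule gives
$$h_\ell=\Delta r_{\ell-1},\qquad h_{j+1}=W_{j+1}\frac d{dt}(\alpha*q_j)=\frac1\tau W_{j+1}(q_j-\alpha*q_j),\tag{12}$$
$$\langle\nabla_{W_\ell}\mathcal L,\Delta\rangle=\nabla F\cdot\varepsilon\int_0^{1/\varepsilon}\partial_yl(y,\varepsilon t)\,(\kappa*h_{L+1})\,dt.\tag{13}$$
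We obtain the *mean network* by replacing $\nu_j$ with $\nu[u_j]$ and $q_j$ with $q[u_j,h_j]$, both in Section 2.1 and in these equations.

**Lemma 4.** *For fixed $\varepsilon$, the loss and the derivative (13) converge in probability to their values in the mean network as $n\to\infty$. This remains true along convergent sequences of weights.*

*Proof.* We argue by induction over the layers on $[0,T]$, where $T=1/\varepsilon$. Suppose that a population has drive $u^n$ and perturbation $h^n$ such that, uniformly and in probability:

- $u^n$ converges to a deterministic continuous function $u$;
- the primitive $H^n(t)=h^n([0,t])$ converges to the primitive $H$ of a deterministic signed measure $h$ without atoms.

We may restrict attention to the event $\sup|u^n|\le\sup|u|+1$. Integration by parts and the telescoping used for (2) give, for each neuron,
$$\sum_{t_k\le T}|a_k[h^n-h]|\le C_T\,J(T,0)\sup|H^n-H|.$$
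The conditional mean of $J(T,0)$ is bounded, so we may replace $h^n$ by $h$ in the population average. By linearity, we may also assume $h\ge0$.

Fix $t$. The variables $\sum_{t_k\le t}1$ and $\sum_{t_k\le t}a_k[h]$ are conditionally bounded in $L^p$, where $p>1$. By the weak law of large numbers, their population averages approach their conditional means.

Both variables are almost surely continuous at $u$ as functions of the drive in the uniform norm, because the trajectory for $u$ is regular and $h$ has no atoms. By uniform integrability, the conditional means converge to $\nu[u]([0,t])$ and $q[u,h]([0,t])$. The averages are monotone in $t$ and the limits are continuous, so the convergence is uniform in $t$.

Uniform convergence of primitives implies uniform convergence after convolution with $\alpha$ or $\kappa$. This gives convergence of $u_{j+1}$ and of $W_{j+1}\,\alpha*q_j$, which is the primitive of $h_{j+1}$. The induction starts from $u_1$, and for the perturbations from $h_\ell=\Delta r_{\ell-1}$. It ends with uniform convergence of $y$ and $\kappa*h_{L+1}$. Nothing changes if the weights converge with $n$. ∎

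### 4.6 Slow Signals

We now let $\varepsilon\to0$ in the mean network. We write $O(\varepsilon^\infty)$ for a quantity that is $O(\varepsilon^K)$ for every $K$.

Let $g$ be a family of signed measures without atoms on $[0,1/\varepsilon]$, and let $\bar g$ be smooth on $(0,1)$. We write $g\rightsquigarrow\bar g$ if:

- $\|g\|_*$ grows at most polynomially in $1/\varepsilon$;
- for each compact interval $S\subset(0,1)$, there are functions $\tilde g\to\bar g$ in $C^\infty(S)$ such that the remainder $g(dt)-\tilde g(\varepsilon t)\,dt$ has total variation $O(\varepsilon^\infty)$ on $S/\varepsilon$.

A drive $u\rightsquigarrow\bar u$ is *admissible* if it is continuous and bounded uniformly in $\varepsilon$, and its remainders are also $O(\varepsilon^\infty)$ in $H^1(S/\varepsilon)$.

If $g\rightsquigarrow\bar g$, then
$$\alpha*g\rightsquigarrow\bar g,\qquad\kappa*g\rightsquigarrow\bar g,\qquad\varepsilon^{-1}\frac d{dt}(\alpha*g)\rightsquigarrow\partial_s\bar g .\tag{14}$$
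To see this, choose $\tilde g$ on a larger interval and cut it off smoothly outside a neighborhood of $S$. For this smooth part, the claims follow because both kernels have mass $1$ and derivatives commute with convolution. The rest is $O(\varepsilon^\infty)$ within a distance of order $1/\varepsilon$ from $S/\varepsilon$, and polynomially bounded elsewhere. It contributes $O(\varepsilon^\infty)$, since $\alpha$, $\kappa$ and $\dot\alpha=(\delta_0-\alpha)/\tau$ have exponential tails. In the first two cases, this contribution is also uniformly small.

**Lemma 5.** *If $u\rightsquigarrow\bar u$ is admissible and $h\rightsquigarrow\bar h$, then*
$$\nu[u]\rightsquigarrow f(\bar u),\qquad q[u,h]\rightsquigarrow m(\bar u)\,\bar h .$$

*Proof.* We treat $q$. The proof for $\nu$ is the same, with $a_k$ replaced by $1$. The bound on $\|q\|_*$ follows from (11).

Fix $S$, choose $\tilde u$ and $\tilde h$ on a larger interval, and put $\Lambda=\log^2(1/\varepsilon)$. On $S/\varepsilon$, the measure $q$ is the integral over $\rho$ of its restrictions to the windows $(\rho+\Lambda,\rho+\Lambda+1]$. In each window we make three replacements:

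1. We restart the neuron at $\rho$, using Lemma 3.
2. We replace $h$ by $\tilde h(\varepsilon\,\cdot)$, using (11).
3. We replace $u$ by $\tilde u(\varepsilon\,\cdot)$, using (11) and Hölder's inequality. By admissibility, the corresponding Cameron–Martin density differs from $1$ by $O(\varepsilon^\infty)$ in every $L^{p'}$ with $p'<\infty$.

After integration over $\rho$, the total cost is $O(\varepsilon^\infty)$ in total variation.

Let $\mathbb E_c$ refer to a neuron on $[0,\Lambda+1]$ with constant drive $c$. Put $g_\rho=\tilde u(\varepsilon(\rho+\cdot))-c$ and $h_\rho=\tilde h(\varepsilon(\rho+\cdot))$. The new measure assigns to a test function $\phi$ the value
$$\int d\rho\ \mathbb E_c\Big[R(g_\rho)\sum_{\Lambda<t_k\le\Lambda+1}a_k[h_\rho]\,\phi(\rho+t_k)\Big].$$
Since $R(g_\rho)$ is defined path by path, we may substitute $t=\rho+t_k$ inside the expectation. The measure therefore has density $\Psi(\varepsilon t)$, where
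$$\Psi(s)=\mathbb E_c\sum_{\Lambda<t_k\le\Lambda+1}R(g_{s/\varepsilon-t_k})\;a_k[h_{s/\varepsilon-t_k}].$$
By (5), (11) and dominated convergence, $\Psi$ is smooth. Being the continuous density of a fixed measure, it does not depend on $c$.

To estimate $\Psi$ and its derivatives at $s_0\in S$, choose $c=\tilde u(s_0)$. At $s=s_0$, the function $g_{s/\varepsilon-t_k}$ has $C^2$ norm $O(\varepsilon\Lambda)$, and each of its $s$-derivatives has bounded $C^2$ norm. With $\Xi=\Lambda(1+\sup_{[0,\Lambda+1]}|\xi|)$, inequality (5) gives
$$|\log R|\le C\varepsilon\Lambda\,\Xi,\qquad|\partial_s^j\log R|\le C_j\,\Xi .$$
The variable $\Xi/\Lambda^2$ has uniformly Gaussian tails. Since $J\ge0$, we also have, at $s=s_0$,
$$\big|a_k[h_{s/\varepsilon-t_k}]-\tilde h(s_0)\,a_k[1]\big|\le C\varepsilon\Lambda\,a_k[1],\qquad\big|\partial_s^ja_k[h_{s/\varepsilon-t_k}]\big|\le C_j\,a_k[1].$$
Hölder's inequality, (11) and $m_\Lambda-m=O(\varepsilon^\infty)$ now give
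$$\|\Psi-m(\tilde u)\tilde h\|_{C^0(S)}\le C\varepsilon\Lambda^3,\qquad\|\Psi\|_{C^j(S)}\le C_j\Lambda^{2j}.$$
By (1), $\Psi-m(\tilde u)\tilde h\to0$ in $C^\infty(S)$. Hence $\Psi\to m(\bar u)\bar h$ in $C^\infty(S)$. ∎

**Proof of Theorem 2.** The drive $u_1$ is admissible. If $u_j\rightsquigarrow\bar u_j$ is admissible, then $\nu[u_j]\rightsquigarrow f(\bar u_j)$ by Lemma 5. By (9), the remainder has a bounded density, so it is $O(\varepsilon^\infty)$ in $L^2$ as well as in $L^1$. After convolution with $\alpha$, it is $O(\varepsilon^\infty)$ in $H^1$, and (9) also bounds $u_{j+1}$. So $u_{j+1}\rightsquigarrow\bar u_{j+1}$ is admissible.

By induction, $y(s/\varepsilon)\to\bar y(s)$ uniformly on compact subsets of $(0,1)$. Together with Lemma 4, this gives $\mathcal L\Rightarrow\mathcal L_0$.

Applying Lemma 5 and (14) to (12) shows that $\varepsilon^{-(j-\ell)}h_j\rightsquigarrow\bar h_j$, where
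$$\bar h_\ell=\Delta\bar r_{\ell-1},\qquad\bar h_{j+1}=W_{j+1}\,\partial_s\big(m(\bar u_j)\odot\bar h_j\big).$$
After division by $\varepsilon^{L+1-\ell}$, the derivative (13) therefore tends to $\int e_{L+1}\cdot\bar h_{L+1}\,ds$. Let $e_j$ follow the second recursion of Table 2. All $e_j$ have compact support, so integration by parts gives
$$\int e_{L+1}\cdot\bar h_{L+1}\,ds=\int e_L\cdot\bar h_L\,ds=\dots=\int e_\ell\cdot\Delta\bar r_{\ell-1}\,ds=\langle G_\ell,\Delta\rangle .$$

This argument, like Lemma 4, holds along convergent sequences of weights. The noise in a training step is independent of the current iterate, so the statement about training follows by induction over the steps. ∎

**Proof of Theorem 5.** In the backward pass of [1], a spiking neuron obeys $\dot\lambda_V=\lambda_V$ between spikes, with $\lambda_V=0$ at the end of the trial. At its $k$th spike,
$$\lambda_V^-=(1+1/v_k)\lambda_V^++\varphi_k/v_k,$$
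where $\varphi_k$ is the weighted sum of the messages it receives. Moreover, $\lambda_I(t)=\int\alpha(t'-t)\lambda_V(t')\,dt'$. Whatever the messages are,
$$\lambda_V(t)=\sum_{t_k>t}\frac{\varphi_k}{v_k}J(t_k^-,t),\qquad\text{so}\qquad\int\lambda_V\,dh=\sum_k\varphi_k\,a_k[h].$$

The output of the algorithm in direction $\Delta$ is $-\sum\int\lambda_V\,dh_\ell$, summed over the neurons of layer $\ell$. Insert the messages of Algorithm 1 and apply the last identity layer by layer. The output equals the right-hand side of (13), with the recursion in (12) replaced by
$$h_{j+1}=W_{j+1}\,\alpha*\big(\Gamma(u_j)\odot q_j\big).$$

Lemma 4 applies with the same proof, since $\Gamma$ is continuous and nonnegative. Since $\Gamma$ is smooth and $u_j$ is admissible, Lemma 5 and (14) give $h_j\rightsquigarrow\bar h_j$, now with
$$\bar h_{j+1}=W_{j+1}\big(f'(\bar u_j)\odot\bar h_j\big).$$
This is the chain rule for the rate network. ∎

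### 4.7 Learning near the Resting State

At $W_1=0$, the coefficients in Table 2 are constant in time. Under (R), we therefore have
$$\nabla_{W_1}\mathcal L_0=P^\top\!\int e_{L+1}\,x^\top ds,\qquad G_1=\mu P^\top\!\int\big((-\partial_s)^Le_{L+1}\big)\,x^\top ds .\tag{15}$$

**Proof of Theorem 3.** We have $\bar y-y^*=\hat P(s)(W_1-W^*)x(s)$, where $\hat P\to P$ uniformly as $W_1,W^*\to0$. Since $P$ is injective and the channels are independent, the two-sided bound on $\mathcal L_0$ follows.

The function $G_1$ is smooth in $(W_1,W^*)$ and vanishes for $W_1=W^*$. Hence $G_1=\mathcal H_{W_1,W^*}(W_1-W^*)$ for a linear map that depends continuously on both arguments. At the origin, this map is the derivative $\mathcal H$ of $G_1$ with respect to $W_1$. The error vanishes there, so only its variation $\omega P\Delta x$ contributes. By (15),
$$\langle\Delta',\mathcal H\Delta\rangle=\mu\int(P\Delta'x)\cdot(-\partial_s)^L(\omega P\Delta x)\,ds .\tag{16}$$

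Here $\omega x=x$. For odd $L$, integration by parts shows that the form is antisymmetric. For $L=2j$, it gives
$$\langle\Delta,\mathcal H\Delta\rangle=(-1)^j\mu\int|P\Delta x^{(j)}|^2\,ds .$$
If $\Delta\ne0$, then $P\Delta x$ is nonzero and compactly supported, so the integral is positive. The form is therefore definite, with sign $(-1)^j$. By continuity, it stays uniformly definite for small $W_1$ and $W^*$. ∎

**Proof of Theorem 4.** (a) Here $e_{L+1}=\omega\nabla F$, and at $W_1=0$ the vector $\nabla F$ does not depend on $x$. By (15),
$$\langle G_1,\nabla_{W_1}\mathcal L_0\rangle=\mu\,|P^\top\nabla F|^2\Big(\int\omega x\,ds\Big)\cdot\Big(\int(-1)^L\omega^{(L)}x\,ds\Big).$$
Suppose that $(-1)^L\omega^{(L)}$ is not a multiple of $\omega$ on $S$. Then the two integrals are linearly independent functionals of a single input channel, and some input gives them opposite signs. If instead it equals $c\,\omega$, then $G_1=\mu c\,\nabla_{W_1}\mathcal L_0$, and alignment means $c>0$. For $L=1$, the solutions are the decaying exponentials. For these, $c=\beta^L$ at depth $L$.

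(b) With one channel, integration by parts in (16) gives
$$\langle\Delta,\mathcal H\Delta\rangle=\mu|P\Delta|^2\times\begin{cases}-\frac12\int\omega'x^2\,ds,&L=1,\\[3pt] \int\big(\frac12\omega''x^2-\omega\,x'^2\big)\,ds,&L=2.\end{cases}$$
The first expression is positive under the stated condition. For the second, take $x(s)=\omega(s)\sin Ks$. The integral equals $-\frac12K^2\int\omega^3\,ds+O(K)$, which is negative for large $K$. The continuity argument used for Theorem 3 completes the proof. ∎

## References

1. T. C. Wunderlich, C. Pehle. Event-based backpropagation can compute exact gradients for spiking neural networks. *Scientific Reports* 11, 12829 (2021). arXiv:2009.08378.
2. T. Nowotny, J. P. Turner, J. C. Knight. Loss shaping enhances exact gradient learning with Eventprop in spiking neural networks. *Neuromorphic Computing and Engineering* 5, 014001 (2025). arXiv:2212.01232.
3. S. M. Bohte, J. N. Kok, H. La Poutré. Error-backpropagation in temporally encoded networks of spiking neurons. *Neurocomputing* 48 (2002).
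4. C. Holberg, C. Salvi. Exact gradients for stochastic spiking neural networks driven by rough signals. arXiv:2405.13587 (2024).
5. P. Glasserman. *Gradient Estimation via Perturbation Analysis.* Kluwer (1991).
6. J. Kim, K. Kim, J.-J. Kim. Unifying activation- and timing-based learning rules for spiking neural networks. *NeurIPS* (2020). arXiv:2006.02642.
7. C. Wenig, R.-M. Memmesheimer, C. Klos. Quadratic integrate-and-fire neurons exhibit less fragmented loss landscapes and outperform leaky integrate-and-fire neurons in spike-based gradient descent. arXiv:2606.03935 (2026).
8. C. Klos, R.-M. Memmesheimer. Smooth exact gradient descent learning in spiking neural networks. *Physical Review Letters* 134, 027301 (2025).
9. N. Brunel, F. S. Chance, N. Fourcaud, L. F. Abbott. Effects of synaptic noise and filtering on the frequency response of spiking neurons. *Physical Review Letters* 86 (2001).
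10. J. P. Keener, F. C. Hoppensteadt, J. Rinzel. Integrate-and-fire models of nerve membrane response to oscillatory input. *SIAM Journal on Applied Mathematics* 41 (1981).
11. R. Brette, E. Guigon. Reliability of spike timing is a general property of spiking model neurons. *Neural Computation* 15 (2003).
12. M. Monteforte, F. Wolf. Dynamic flux tubes form reservoirs of stability in neuronal circuits. *Physical Review X* 2, 041007 (2012).
13. Y. Zhu, Z. Yu, W. Fang, X. Xie, T. Huang, T. Masquelier. Training spiking neural networks with event-driven backpropagation. *NeurIPS* (2022).
14. E. Hunsberger, C. Eliasmith. Spiking deep networks with LIF neurons. arXiv:1510.08829 (2015).
15. V. I. Bogachev. *Gaussian Measures.* American Mathematical Society (1998).
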